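# The Price of Dimension in Last-Iterate Convergence for Stochastic Affine Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the dimension $d$ limits last-iterate convergence in stochastic monotone variational inequalities (VIs) when every query point is actually played. Normalize the Lipschitz constant, the bound on the operator, the diameter and the total noise variance to one. For every $d\ge48$, every horizon $T$ and every learner, some bilinear zero-sum game on two Euclidean balls with i.i.d. Gaussian noise forces
$$\sum_{t\le T}\mathbf E[\mathrm{Gap}(x_t)^2]=\Omega\big(d\log(1+T^{1/3}/d)\big).$$
For affine monotone operators on any compact convex set, we prove the upper bound $O(\min\{T^{1/3},d\log T\})$, the second term by a centralized method. The minimax value for affine problems is therefore $\Theta(T^{1/3})$ for $T\le d^3$ and $\Theta(d\log T)$ for $T\ge d^4$. In particular, an anytime bound $C/t$ that is uniform over games requires $C=\Omega(d)$, even after an arbitrarily long burn-in. A randomized centralized learner attains the anytime rate $O(\min\{t^{-2/3},d\log t/t\})$ on affine problems.

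## 1. Introduction

A monotone operator $V$ on a compact convex set $\mathcal X\subset\mathbb R^d$ defines a variational inequality. Its solutions are the zeros of
$$\mathrm{Gap}(x)=\max_{x'\in\mathcal X}\langle V(x),x-x'\rangle .$$
Affine operators form a basic subclass, which includes convex quadratic programs and bilinear zero-sum games.

In *learning in games*, the only way to get a noisy value of $V(x)$ is to play $x$. An *anytime last-iterate* guarantee bounds the gap in every round, so it also restricts the experiments that the learner can run.

Ito et al. (2026) proved the anytime bound $\mathbf E[\mathrm{Gap}(x_t)^2]=O(t^{-2/5})$ for the regularized gradient (RG) and regularized optimistic gradient (ROG) methods. Kim & Alacaoglu (2026) improved the rate to $O(t^{-1/2})$. If only a final output is evaluated, $\tilde O(\varepsilon^{-2})$ samples suffice for gap $\varepsilon$ in any dimension (Alacaoglu, 2026; Ji et al., 2026).

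Ito et al. leave lower bounds open. Their Remark G.1 explains why the two-game argument from the bandit setting fails under additive gradient noise. Their experiments use affine operators and isotropic Gaussian noise. We show that in this model the obstruction is the dimension, and we determine its effect.

*Table 1.* Bounds for unit problem parameters and $t,T\ge2$. "Any" bounds $\mathbf E[\mathrm{Gap}(x_t)^2]$ in every round. "Sum" bounds its sum over $T$ rounds.

| Operators | Type | Bound | Ref. |
|---|---|---|---|
| Monotone | Any | $O(t^{-2/5})$ | Ito et al. (2026) |
| Monotone | Any | $O(t^{-1/2})$ | Kim & Alacaoglu (2026) |
| Bilinear, Gaussian noise, $d\ge48$ | Sum | $\Omega(d\log(1+T^{1/3}/d))$ | Thm. 5.1 |
| Monotone | Sum | $O(T^{1/3})$ | Thm. 6.1 |
| Affine (centralized) | Sum | $O(d\log T)$ | Thm. 6.2 |
| Affine (centralized, randomized) | Any | $O(\min\{t^{-2/3},d\log t/t\})$ | Thm. 6.4 |

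**Contributions.** Our main result is a lower bound for all learners, including randomized and centralized ones that know the horizon (Theorem 5.1). The noise is additive, Gaussian and independent of the play. Its total variance is fixed, so the factor $d$ in the bound does not come from adding noise as the dimension grows.

Two upper bounds show that the result is sharp for affine operators. They match it up to absolute constants when $T\le d^3$ or $T\ge d^4$, and up to $O(\log d)$ in between (Corollary 6.3). Up to logarithms, the best anytime rate is thus $t^{-2/3}$ for the first $d^3$ rounds and $d/t$ afterwards.

**Analysis overview.** The lower bound has two steps. First, a learner that solves an $n\times n$ Gaussian linear system must have measured the matrix accurately in $\Omega(n)$ directions, however many weak measurements it made. Otherwise the posterior would still allow the matrix to be nearly singular. Near-singularity together with a known approximate solution is too rare under the prior.

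Second, we make each such direction expensive. We scale the system by a factor $\lambda$ and couple it to two *guard* matrices of unit scale. Measuring the system in one direction reveals a guard in that direction to precision $\lambda$. Every unit of information about a guard costs squared gap, which gives a factor $\log(1/\lambda)$ per direction.

## 2. Notation and Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A *standard Gaussian* vector or matrix has i.i.d. $N(0,1)$ entries.

The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $D$. The operator $V$ is monotone and $L$-Lipschitz, and $\|V\|\le LD$ on $\mathcal X$. The last condition can be arranged by increasing $L$. We call the instance *affine* if $V(x)=Ax+b$ with $A+A^\top\succeq0$ and $\|A\|\le L$. In that case $\mathrm{Gap}$ is convex, being a maximum of convex quadratics.

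A *learner* knows $\mathcal X,L,D$ and $\sigma>0$. It chooses $x_t\in\mathcal X$ as a measurable function of past feedback and an independent random seed. Given the past, the law of the feedback $\hat g_t$ depends only on $x_t$, has mean $V(x_t)$, and satisfies $\mathbf E\|\hat g_t-V(x_t)\|^2\le\sigma^2$. *Gaussian feedback* means that the errors are i.i.d. $N(0,\frac{\sigma^2}{d}I)$. We set
$$S_T=\sum_{t=1}^T\mathbf E[\mathrm{Gap}(x_t)^2],\qquad \tau_T=\frac{TL^2D^2}{\sigma^2}.$$

*Remark 2.1.* Dividing $x$ by $D$ and $V$ by $LD$ divides the gap by $LD^2$ and preserves $\tau_T$. All constructions and proofs therefore take $L=D=1$, so that $\tau_T=T/\sigma^2$ and $\mathrm{Gap}\le1$.

## 3. Hard Games and Algorithms

### 3.1. Guarded Bilinear Games

Let $\mathcal X$ be the product of the centered balls of radius $1/3$ in $\mathbb R^{\lfloor d/2\rfloor}$ and $\mathbb R^{\lceil d/2\rceil}$, and write $x=(u,v)$. A payoff $f(u,v)$ defines $V=(\nabla_uf,-\nabla_vf)$.

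Fix an integer $8\le n\le d/6$, a scale $\lambda\in(0,1]$ and a unit vector $e\in\mathbb R^n$. Let $\mu_n$ be the law of a standard Gaussian $n\times n$ matrix $Z$ conditioned on
$$\mathcal E=\{\|Z\|\le4\sqrt n,\ \|Z^{-1}e\|\le200\}.$$
Appendix B shows that $\mathbf P(\mathcal E)\ge0.99$. Put
$$K=\lfloor d/(6n)\rfloor,\qquad \alpha=1/(4\sqrt n),\qquad \beta=1/(2000\sqrt K).$$

The payoff is a sum of $K$ independent *blocks* on disjoint coordinates, and ignores any remaining coordinates. Each block draws $B,G_1,G_2$ independently from $\mu_n$. It has variables $u_0,u_1,u_2,v_0,v_1,v_2\in\mathbb R^n$ and payoff
$$\tfrac12\Big[\lambda\alpha\langle v_0,Bu_0-\beta e\rangle+\langle v_1,u_1-\alpha G_1u_0\rangle+\langle u_2,v_2-\alpha G_2v_0\rangle\Big].\tag{1}$$
We call $B$ the *core* and $G_1,G_2$ the *guards*.

### 3.2. Batched ROG Method

This is the ROG update of Ito et al. (2026), applied to batch averages with a different schedule. In batch $k\ge0$, play $w_k$ for $\lceil\sigma^2(k+1)^2\rceil$ rounds, and let $\bar g_k$ be the average feedback. Start from $w_0=y_1=0$. For $k\ge1$, with $\eta=1/6$ and $\theta_k=k/(k+2)$, set
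$$w_k=\Pi_{\mathcal X}(\theta_ky_k-\eta\bar g_{k-1}),\qquad y_{k+1}=\Pi_{\mathcal X}(\theta_ky_k-\eta\bar g_k).\tag{2}$$
Here $\Pi_{\mathcal X}$ is the Euclidean projection. On a product set, the method is uncoupled.

### 3.3. Least-Squares (LS) Method

For an affine instance, write $V(x)=\Theta\phi(x)$ with $\phi(x)=(x,1)$ and $\Theta=[A,b]$. For matrices, let $\|\Delta\|_\Lambda^2=\operatorname{tr}(\Delta\Lambda\Delta^\top)$.

First run $\lceil1/\sigma\rceil$ batches of (2). Let $z$ be the average of their points $w_k$, with weights proportional to $(k+1)^2$. Then set $\Theta_1=0$ and $\Lambda_0=\sigma^2I$, and repeat the following for $i=1,2,\dots$

1. Let $\hat x_i$ be the least-norm solution of the VI on $\mathcal X$ with operator $\Theta_i\phi(\cdot)$. Set
$$a_i=\min\{1,\|\Lambda_{i-1}^{-1/2}\phi(\hat x_i)\|^{-1}\},\qquad\psi_i=a_i\phi(\hat x_i).$$
2. Play $(1-a_i)z+a_i\hat x_i$ and call the feedback $Y_i$. If $a_i<1$, play $z$ in the next round and subtract $1-a_i$ times its feedback from $Y_i$.
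3. Set $\Lambda_i=\Lambda_{i-1}+\psi_i\psi_i^\top$. Let $\Theta_{i+1}$ be the $\|\cdot\|_{\Lambda_i}$-projection of $\Theta_i+(Y_i-\Theta_i\psi_i)\psi_i^\top\Lambda_i^{-1}$ onto the convex cone $\{[A',b']:A'+A'^\top\succeq0\}$.

## 4. Analysis Framework

### 4.1. Probing a Gaussian Matrix

A *probing procedure* for an unknown $n\times n$ matrix $B$ runs for a fixed finite number of rounds. In round $t$ it chooses $q_t,p_t\in\mathbb R^n$ and observes
$$Bq_t+g_t\quad\text{and}\quad B^\top p_t+g_t',$$
where $g_t,g_t'$ are fresh standard Gaussian vectors. Its choices may depend on its *transcript*, which consists of an independent seed and the past observations. Define
$$H=\sum_tq_tq_t^\top,\qquad H'=\sum_tp_tp_t^\top,$$
and denote their eigenvalues by $h_j$ and $h_i'$. The *effective rank* of $H$ is $\operatorname{er}(H)=\sum_j\min\{1,h_j\}$.

If $B$ is standard Gaussian, multiplying the prior density by the likelihoods shows that the posterior is Gaussian. Its precision operator is
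$$\Delta\mapsto\Delta+\Delta H+H'\Delta,\quad\text{with eigenvalues }1+h_i'+h_j.\tag{3}$$

### 4.2. Key Lemmas

The first lemma says that a shift with many small singular values cannot keep a Gaussian matrix away from singularity.

**Lemma 4.1** (Near-singularity). *Let $Z$ be a standard Gaussian $m\times m$ matrix and $r\ge1$ an integer. If a fixed $m\times m$ matrix $W$ has at least $2r$ singular values that are at most $\sqrt r/16$, then*
$$\liminf_{R\to\infty}R\,\mathbf P\big(\|(Z+W)^{-1}\|_F\ge R\big)\gtrsim r/\sqrt m .$$

We use it to bound from below the exploration needed to solve a linear system.

**Lemma 4.2** (Solving requires exploration). *There is an absolute constant $c_0>0$ with the following property. Let $B$ be a standard Gaussian $n\times n$ matrix with $n\ge8$, and let a probing procedure output $\hat q$. Then*
$$\mathbf P\Big(\operatorname{er}(H)+\operatorname{er}(H')\le c_0n\ \text{ and }\ \|B\hat q-e\|\le c_0/\sqrt n\Big)\le\tfrac14 .$$

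The third lemma converts exploration into prediction error.

**Lemma 4.3** (Cost of exploration). *Let a probing procedure for $G\sim\mu_n$ also announce a vector $o_t$ before its $t$-th observation. If $\log\det(I+H)\ge\ell$ with probability at least $1/8$, then*
$$\sum_t\mathbf E\big[\|Gq_t-o_t\|^2+\|G^\top p_t\|^2\big]\gtrsim n\ell .$$

Appendix C proves the three lemmas.

## 5. Analysis of the Hard Games

### 5.1. Cumulative Lower Bound

**Theorem 5.1.** *Let $d\ge48$ and $\tau_T\ge1$, and let $\mathcal X$ be the set of Section 3.1 scaled by $D$. For every learner, there is a bilinear zero-sum game on $\mathcal X$ that satisfies the assumptions of Section 2 and, under Gaussian feedback, forces*
$$S_T\gtrsim L^2D^4+\sigma^2D^2\,d\log\Big(1+\frac{\tau_T^{1/3}}{d}\Big).$$

The theorem follows by tuning $n$ and $\lambda$ in the next lemma.

**Lemma 5.2.** *Every game of Section 3.1 is an affine instance with $L=D=1$. Under Gaussian feedback, and on average over the game, every learner has*
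$$S_T\gtrsim\sigma^2\min\big\{n\log(1+\lambda^{-2}),\ \tau_T\lambda^2/n^2\big\}.$$

*Proof sketch.* The gap dominates $\|V\|$, so each block can be treated separately. If the learner explores few directions of the core, Lemma 4.2 leaves a residual in every round. This gives the second term. Otherwise a guard has been probed in $\Omega(n)$ directions, with signal $1/\lambda$ times larger than that of the core. Lemma 4.3 then gives the first term. Appendix C.4 contains the full argument. $\square$

*Proof of Theorem 5.1.* Let $N=\tau_T^{1/3}\ge1$.

If $N\le d$, take $\lambda=1$ and $n=\max\{8,\lfloor N/6\rfloor\}$. Then $n\asymp N$, and the minimum in Lemma 5.2 has order $N\ge d\log(1+N/d)$.

If $N>d$, take $n=\lfloor d/6\rfloor$ and $\lambda^2=d/N$. The first entry of the minimum has order $d\log(1+N/d)$. The second has order $N^2/d\ge N\ge d\log(1+N/d)$.

In both cases some game is at least as hard as the average.

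For the constant term, consider the two payoffs $\pm\langle e',v\rangle$, with $e'$ a unit vector. Their gaps at any point sum to $2/3$, and the law of $x_1$ does not depend on the game. Hence one of them has $S_T\ge1/9$. Take the larger of the two lower bounds. $\square$

### 5.2. Anytime Lower Bound

**Corollary 5.3.** *Fix $L,D,\sigma$ and $d\ge48$. Suppose that a learner guarantees $\mathbf E[\mathrm{Gap}(x_t)^2]\le\varepsilon_t$ for all $t$ and all games as in Theorem 5.1. Then*
$$\limsup_{t\to\infty}t\,\varepsilon_t\gtrsim\sigma^2D^2d .$$
*If the same sequence $(\varepsilon_t)$ can be guaranteed in every dimension, then*
$$\limsup_{t\to\infty}t^{2/3}\varepsilon_t\gtrsim D^2(\sigma^2LD)^{2/3}.$$

*Proof.* If $\varepsilon_t\le C/t$ for all large $t$, then $S_T\le C\log T+O(1)$ uniformly over the games. Compare this with Theorem 5.1 as $T\to\infty$. If $\varepsilon_t\le Ct^{-2/3}$ for all large $t$, then $S_T\le3CT^{1/3}+O(1)$. Apply the theorem with $d\ge\max\{48,\tau_T^{1/3}\}$. $\square$

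## 6. Analysis of the Algorithms

### 6.1. Cumulative Upper Bounds

**Theorem 6.1.** *On every instance of Section 2, batched ROG satisfies $S_T\lesssim L^2D^4+\sigma^2D^2\tau_T^{1/3}$ for all $T$.*

*Proof sketch.* We compare $y_k$ with an exact Halpern iteration on the resolvent, whose residual is $O(1/k)$. The negative terms of the optimistic update then give, for every $J\ge1$,
$$\sum_{k<J}(k+1)^2\,\mathbf E[\mathrm{Gap}(w_k)^2]\lesssim J.\tag{4}$$
The first $J$ batches contain at least $\sigma^2J^3/3$ rounds. See Appendix D.1. $\square$

**Theorem 6.2.** *On every affine instance, LS satisfies $S_T\lesssim L^2D^4+\sigma^2D^2d\log(2+\tau_T)$ for all $T$.*

*Proof sketch.* The gap of $\hat x_i$ is at most the prediction error of $\Theta_i$ at that point. A log-determinant bounds the sum of the squared errors, weighted by $a_i^2$, and also the number of steps with $a_i<1$. See Appendix D.2. $\square$

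**Corollary 6.3.** *Let $d\ge48$. The minimax value of $S_T$ over affine instances in dimension $d$ has order*
$$L^2D^4+\sigma^2D^2\cdot\begin{cases}\tau_T^{1/3}&\text{if }1\le\tau_T\le d^3,\\ d\log\tau_T&\text{if }\tau_T\ge d^4.\end{cases}$$
*For $d^3<\tau_T<d^4$, the upper and lower bounds differ by a factor $O(\log d)$.*

*Proof.* Combine Theorems 5.1, 6.1 and 6.2. In the first range, use $\log(1+y)\ge y\log2$ on $[0,1]$. In the second, use $\tau_T^{1/3}/d\ge\tau_T^{1/12}$. In between, compare $d\log2$ with $d\log(2+d^4)$. $\square$

### 6.2. Anytime Convergence

**Theorem 6.4.** *There is a randomized learner, not given the horizon, that satisfies*
$$\mathbf E[\mathrm{Gap}(x_t)^2]\lesssim\frac{L^2D^4}{t}+\frac{\sigma^2D^2}{t}\min\big\{\tau_t^{1/3},\ d\log(2+\tau_t)\big\}$$
*on every affine instance and in every round $t$. The expectation includes the learner's randomness.*

*Proof.* Let $F(N)$ be the smaller of the bounds in Theorems 6.1 and 6.2 at horizon $N$. This function is nondecreasing.

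Epoch $j\ge0$ has $2N$ rounds, where $N=2^j$. Draw a delay uniformly from $\{0,\dots,N-1\}$. After that delay, run a fresh copy of the method with the smaller bound for $N$ rounds. In the other rounds of the epoch, play a uniformly chosen point of the previous epoch's run, or $0$ if $j=0$.

The law of the run does not depend on the delay, because the feedback law depends only on the point played. A fixed round $t$ coincides with each step of the run with probability at most $1/N$. For $j\ge1$ this gives
$$\mathbf E[\mathrm{Gap}(x_t)^2]\le\frac{F(N)}N+\frac{F(N/2)}{N/2}\le\frac{12F(t)}t,$$
since $N\le t\le4N$. For $j=0$, use $\mathrm{Gap}\le LD^2$. $\square$

## 7. Discussion and Future Work

**Nonlinear operators.** Theorems 5.1 and 6.1 also determine the minimax value over all monotone instances when $1\le\tau_T\le d^3$. For longer horizons the lower bound still applies, but our matching upper bound requires an affine operator.

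**Uncoupled dynamics.** The lower bound covers uncoupled players. The LS method needs the joint action and the joint feedback, and Theorem 6.4 also uses a common random delay. We do not show that uncoupled players can attain the rate $d\log t/t$.

**Uniformity and logarithms.** The hard game depends on the horizon, so Corollary 5.3 concerns bounds that are uniform over games. A factor $\log t$ separates its first claim from Theorem 6.4.

**Other domains.** The construction uses Euclidean balls and does not cover matrix games on simplices.

## Impact Statement

This work is mathematical, and we expect no direct societal effects.

## A. Related Work

**Stochastic VIs.** For the unsquared gap, Ito et al. (2026) and Zheng et al. (2026) obtain the anytime exponent $1/5$ with constraints. Sohrabi et al. (2026) obtain $1/4$ for the residual without constraints, and Kim & Alacaoglu (2026) obtain $1/4$ for the gap with constraints. The last two papers compare the iterates with a noise-free sequence. Tamizholi et al. (2026) sum residual differences along such a comparison. Appendix D.1 uses both ideas, together with the Halpern recursion of Sabach & Shtern (2017). The anchored optimistic update goes back to Cai & Zheng (2023).

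**Bandit feedback.** Fiegel et al. (2025) show that convergence restricts exploration for uncoupled players in $2\times2$ games. Hait et al. (2026) recover the exponent $1/2$ when opponent actions are observed. Our lower bound holds even though all actions and a full noisy gradient are observed.

**Matrix-vector lower bounds.** The closest antecedent of Lemma 4.2 is the work of Braverman et al. (2020). They find a fresh random matrix in a Schur complement after a limited number of exact queries, and use its least eigenvalue. We borrow this idea. Dereziński et al. (2026) and Wu & Fang (2026) give further lower bounds for exact products. Here the number of queries may far exceed the dimension, and every entry may be partly known. The effective rank and the shift in Lemma 4.1 handle these two differences.

**Adaptive design and regression.** Lai & Robbins (1979) study the cumulative squared error of design points in scalar root finding, where it grows logarithmically. Lemma 4.3 uses a discrete form of the relation between prediction error and information (Duncan, 1970). The LS update and its potential are standard in online regression (Azoury & Warmuth, 2001; Hazan et al., 2007).

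## B. Auxiliary Lemmas

**Lemma B.1.** *Let $C\ne0$ be a matrix with $n$ columns and $a$ a fixed vector. Let $g\in\mathbb R^n$ be standard Gaussian and $\vartheta=g/\|g\|$. Then $\mathbf E\|a+Cg\|^{-1/2}\le2\|C\|_F^{-1/2}$. Moreover, for $\epsilon>0$,*
$$\mathbf P(\|a+Cg\|\le\epsilon\|C\|_F)\le2\sqrt\epsilon,\qquad\mathbf P(\|C\vartheta\|\le\epsilon\|C\|_F/\sqrt n)\le2\sqrt\epsilon .$$

*Proof.* For $\gamma\sim N(0,1)$ and any real $b$, we have $\mathbf P(|\gamma+b|\le y)\le y$. Hence
$$\mathbf E|\gamma+b|^{-1/2}\le\int_0^\infty\min\{1,y^{-2}\}\,dy=2 .$$
By the singular value decomposition, $\|a+Cg\|^2/\|C\|_F^2$ is at least a convex combination of variables of the form $(\gamma_i+b_i)^2$. Convexity of $y\mapsto y^{-1/4}$ gives the moment bound.

Since $\vartheta$ and $\|g\|$ are independent and $\mathbf E\|g\|^{-1/2}\ge n^{-1/4}$, we also have $\mathbf E\|C\vartheta\|^{-1/2}\le2n^{1/4}\|C\|_F^{-1/2}$. Markov's inequality gives both probability bounds. $\square$

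The next proof is the argument of Sankar et al. (2006), applied to the Frobenius norm.

**Lemma B.2.** *Let $M=Z+W$, where $Z$ is standard Gaussian of size $m\times m$ and $W$ is fixed. For every unit vector $e$ and every $R>0$,*
$$\mathbf P(\|M^{-1}e\|\ge R)\le1/R,\qquad\mathbf P(\|M^{-1}\|_F\ge R)\le32\sqrt m/R .$$

*Proof.* Rotate so that $e$ is the first basis vector. Then $1/\|M^{-1}e\|$ is the distance from the first row to the span of the other rows. Given those rows, it has the form $|\gamma+b|$, which proves the first bound.

For an independent standard Gaussian $g$, it follows that $\mathbf P(\|M^{-1}g\|\ge R/16)\le16\sqrt m/R$. By Lemma B.1, this event has conditional probability at least $1/2$ whenever $\|M^{-1}\|_F\ge R$. $\square$

A standard Gaussian $n\times n$ matrix satisfies $\mathbf P(\|Z\|>2\sqrt n+y)\le\exp(-y^2/2)$ (Davidson & Szarek, 2001, Theorem II.13). With Lemma B.2, this gives $\mathbf P(\mathcal E^c)\le\exp(-2n)+1/200\le0.01$ for $n\ge8$.

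## C. Deferred Proofs for the Lower Bound

### C.1. Proof of Lemma 4.1

Put $w=\sqrt r/16$. For $k\ge r$, let $\mathcal W_k$ be the set of square matrices, of any size, with at least $k$ singular values at most $w$. Define
$$\chi_k=\sup_{W\in\mathcal W_k}\mathbf E\|(Z+W)^{-1}\|_F^{-1/2}.$$
By orthogonal invariance we may take $W$ diagonal, with $0\le W_{jj}\le w$ for $j\le k$.

Let $M=Z+W$, and let $\nu_j$ be a unit normal to the columns of $M$ other than column $j$, chosen as a function of those columns. Write
$$\delta_j=\langle\nu_j,Me_j\rangle=b_j+\gamma_j,\qquad b_j=W_{jj}\nu_j(j),\qquad\gamma_j=\langle\nu_j,Ze_j\rangle .$$
The variable $\gamma_j$ is $N(0,1)$. It is independent of the other columns together with the projection of column $j$ onto their span. Row $j$ of $M^{-1}$ equals $\nu_j^\top/\delta_j$.

**Step 1: the shifts $b_j$ are typically bounded.** We have $\|M^{-1}\|_F^2\ge\sum_{j\le k}\delta_j^{-2}$. By convexity and $\mathbf E|\gamma_j|^{1/2}\le1$,
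$$\mathbf E\|M^{-1}\|_F^{-1/2}\le k^{-1/4}\cdot\frac1k\sum_{j\le k}\mathbf E|\delta_j|^{1/2}\le r^{-1/4}\Big(1+\max_{j\le k}\mathbf E|b_j|^{1/2}\Big).\tag{5}$$
Since $|b_j|\le w$, this gives $\chi_r\le2$.

Now let $k>r$ and $j\le k$. Delete row and column $j$ of $M$ to get $M'$, whose shift lies in $\mathcal W_{k-1}$. The off-diagonal entries of row $j$ form a standard Gaussian vector $g$ independent of $M'$.

The equations defining $\nu_j$ say that its coordinates other than $j$ equal $-\nu_j(j)M'^{-\top}g$. Thus $|\nu_j(j)|\le1/\|M'^{-\top}g\|$, and Lemma B.1 gives
$$\mathbf E|b_j|^{1/2}\le2\sqrt w\,\chi_{k-1}=\tfrac12r^{1/4}\chi_{k-1}.\tag{6}$$
By (5) and (6), $\chi_k\le\chi_{k-1}/2+r^{-1/4}$. Therefore
$$\chi_{2r-1}\le2^{2-r}+2r^{-1/4}\le4r^{-1/4}.$$
For the matrix in the lemma, (6) now yields $\mathbf E|b_j|^{1/2}\le2$ for all $j\le2r$.

**Step 2: each column contributes to the tail.** Let $a_j=\delta_jM^{-1}\nu_j$. Its $j$-th entry is $1$. Its other entries are the negated coefficients of the projection of column $j$ onto the other columns. Hence $a_j$ does not depend on $\gamma_j$.

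The matrix $M^{-1}(I-\nu_j\nu_j^\top)$ depends only on the other columns. Denoting its Frobenius norm by $\rho_j$, we have
$$\|M^{-1}\|_F^2=\|a_j\|^2/\delta_j^2+\rho_j^2.\tag{7}$$

By Step 1 and Lemma B.2, there is an absolute constant $C$ such that, for each $j\le2r$, with probability at least $1/2$,
$$|b_j|\le C,\qquad|\gamma_j|\le C,\qquad\|M^{-1}\|_F\le C\sqrt m .$$
On this event, (7) gives $\|a_j\|\le2C^2\sqrt m$.

The weights $\delta_j^{-2}/\|M^{-1}\|_F^2$ sum to at most one. Also, $|\delta_j|\le\|a_j\|/R$ implies $\|M^{-1}\|_F\ge R$. Consequently,
$$\mathbf P(\|M^{-1}\|_F\ge R)\ge\sum_{j\le2r}\mathbf E\left[\frac{\mathbf 1\{|\delta_j|\le\|a_j\|/R\}}{\|a_j\|^2+\rho_j^2\delta_j^2}\right].$$
Multiply by $R$, integrate the $j$-th term over $\gamma_j$ first, and apply Fatou's lemma. With $\varphi$ the standard normal density, the lower limit is at least
$$\sum_{j\le2r}\mathbf E\frac{2\varphi(b_j)}{\|a_j\|}\ge\frac{\varphi(C)}{C^2}\cdot\frac r{\sqrt m}.\qquad\square$$

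### C.2. Proof of Lemma 4.2

Write $c_0=\epsilon^2$, where $\epsilon\le1/16$ is chosen at the end.

Effective ranks only increase, and the effect of a probe on them is known before it is made. Modify the procedure to use zero probes from the first time that $\operatorname{er}(H)+\operatorname{er}(H')\le c_0n$ would fail. This changes nothing on the event in the lemma. We may therefore assume that this budget always holds, and bound the probability of
$$\mathcal S=\{\|B\hat q-e\|\le\delta\},\qquad\delta=c_0/\sqrt n .$$

**Step 1: extract a fresh Gaussian matrix.** Each of $H$ and $H'$ has at most $\epsilon n$ eigenvalues above $\epsilon$. Put $k=\lfloor n/4\rfloor$ and $m=n-k$, and note that $k\ge\epsilon n+1$.

From the transcript, choose $n\times m$ matrices $P,Q$ with orthonormal columns. The columns of $P$ lie in the span of the eigenvectors of $H'$ with eigenvalue at most $\epsilon$. The columns of $Q$ lie in the corresponding span for $H$, and also satisfy $Q^\top\hat q=0$.

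Let $\kappa^2=1/(1+2\epsilon)$. By (3), the posterior covariance is at most the identity. It is at least $\kappa^2$ times the projection $\Delta\mapsto PP^\top\Delta QQ^\top$. We can therefore realize the joint law of $B$ and the transcript in the form
$$B=B_0+\kappa PZQ^\top,$$
where $Z$ is standard Gaussian of size $m\times m$, independent of the pair consisting of $B_0$ and the transcript. Since $B\hat q=B_0\hat q$, that pair determines $\mathcal S$.

**Step 2: the shift has many small singular values.** Let $\bar B$ be the posterior mean. The law of total variance and (3) give
$$\mathbf E\|\bar B\|_F^2=\mathbf E\sum_{i,j}\frac{h_i'+h_j}{1+h_i'+h_j}\le n\,\mathbf E[\operatorname{er}(H)+\operatorname{er}(H')]\le c_0n^2 .$$
For $W_0=P^\top B_0Q/\kappa$, it follows that
$$\kappa^2\mathbf E\|W_0\|_F^2=\mathbf E\|P^\top BQ\|_F^2-\kappa^2m^2\le c_0n^2+(1-\kappa^2)m^2\le3\epsilon n^2 .$$
Put $r=\lfloor n/8\rfloor\ge n/16$. Let $\mathcal G$ be the event that at most $n/4$ singular values of $W_0$ exceed $\sqrt r/16$. Markov's inequality gives $\mathbf P(\mathcal G^c)\lesssim\epsilon$.

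Complete $P$ and $Q$ to orthonormal bases. In these bases, $B$ has an $m\times m$ block $\kappa(Z+W_0)$, and its other three blocks do not involve $Z$. The complementary $k\times k$ block is almost surely invertible, because the posterior has a density.

The Schur complement is then $\kappa(Z+W)$, where $W$ does not involve $Z$ and $\operatorname{rank}(W-W_0)\le k$. Its inverse is a block of $B^{-1}$, so
$$\|B^{-1}\|_F\ge\|(Z+W)^{-1}\|_F .$$
On $\mathcal G$, at least $m-n/4-k\ge n/4\ge2r$ singular values of $W$ are at most $\sqrt r/16$.

**Step 3: compare posterior and prior.** Define
$$\mathcal T_R=\mathcal S\cap\{\|\hat q\|\le\delta R\}\cap\{\|B^{-1}\|_F\ge R\}.$$
Apply Lemma 4.1 conditionally on $B_0$ and the transcript, and then use Fatou's lemma. This gives
$$\liminf_{R\to\infty}R\,\mathbf P(\mathcal T_R)\gtrsim\sqrt n\;\mathbf P(\mathcal S\cap\mathcal G).\tag{8}$$

On $\mathcal T_R$, we have $\|B^{-1}e\|\le\|\hat q\|+\delta\|B^{-1}\|_F\le2\delta\|B^{-1}\|_F$. Hence
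$$\mathcal T_R\subset\big\{\|B^{-1}\|_F\ge R,\ \|B^{-1}e\|\le2\delta\|B^{-1}\|_F\big\}.$$
The event on the right involves only $B$. By orthogonal invariance, its probability is unchanged if $e$ is replaced by an independent uniform unit vector. Lemmas B.1 and B.2 therefore give
$$\mathbf P(\mathcal T_R)\le2\sqrt{2c_0}\cdot32\sqrt n/R .$$
Comparing with (8) yields $\mathbf P(\mathcal S\cap\mathcal G)\lesssim\epsilon$. Thus $\mathbf P(\mathcal S)\lesssim\epsilon$, and a small absolute $\epsilon$ makes this probability at most $1/4$. $\square$

### C.3. Proof of Lemma 4.3

Run the procedure on an unconditioned standard Gaussian $G$, and let $X_t$ be the $t$-th summand. It suffices to bound $\mathbf E[\mathbf 1_{\mathcal E}\sum_tX_t]$ from below.

Let $\mathcal F_t$ be the transcript after round $t$, let $\pi_t=\mathbf P(\mathcal E\mid\mathcal F_t)$, and let $\mathcal P_t$ be the posterior precision. Define $\mathcal A_t(\Delta)=(\Delta q_t,\Delta^\top p_t)$.

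Given $\mathcal F_{t-1}$, the variable $X_t$ is the squared norm of a Gaussian vector with total variance
$$\omega_t=\operatorname{tr}(\mathcal A_t\mathcal P_{t-1}^{-1}\mathcal A_t^*).$$
By Lemma B.1, $X_t\ge\omega_t/64^2$ with conditional probability at least $3/4$. Hence
$$\mathbf E[\mathbf 1_{\mathcal E}X_t\mid\mathcal F_{t-1}]\gtrsim\omega_t\,\mathbf 1\{\pi_{t-1}\ge1/2\}.\tag{9}$$

We have $\mathcal P_t=\mathcal P_{t-1}+\mathcal A_t^*\mathcal A_t$, and $\log\det(I+C)\le\operatorname{tr}C$ for $C\succeq0$. With (3), this gives
$$\sum_t\omega_t\ge\sum_{i,j}\log(1+h_i'+h_j)\ge n\log\det(I+H).$$
Under the unconditioned law, the right side is at least $n\ell$ with probability at least $0.99/8$.

Doob's maximal inequality for the martingale $1-\pi_t$ gives $\mathbf P(\min_t\pi_t<1/2)\le0.02$. So, with probability at least $0.1$, all indicators in (9) equal one and $\sum_t\omega_t\ge n\ell$. Summing (9) and taking expectations finishes the proof. $\square$

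### C.4. Proof of Lemma 5.2

**Step 1: admissibility and the gap.** Write the payoff as $\langle v,Mu-b\rangle$. The part of $M$ belonging to one block is
$$\frac12\begin{pmatrix}\lambda\alpha B&0&-\alpha G_2^\top\\-\alpha G_1&I&0\\0&0&I\end{pmatrix}.$$
Its diagonal and off-diagonal parts each have norm at most $1/2$, so $\|M\|\le1$.

In each block put $u_0^*=\beta B^{-1}e$, $u_1^*=\alpha G_1u_0^*$ and $u_2^*=0$. Then $Mu^*=b$ and $\|u^*\|^2\le2K(200\beta)^2\le1/36$.

The operator $V=(M^\top v,\,b-Mu)$ has a skew-symmetric linear part, is $1$-Lipschitz, and has norm at most $1$ on $\mathcal X$. Moreover,
$$\mathrm{Gap}(x)=\langle u^*,M^\top v\rangle+\tfrac13\|M^\top v\|+\tfrac13\|Mu-b\|\ge\tfrac16\|V(x)\|.\tag{10}$$

**Step 2: reduction to probing.** Fix one block. Up to sign, its six components of $2V$ are
$$\lambda\alpha(Bu_0-\beta e)-\alpha G_2^\top u_2,\qquad u_1-\alpha G_1u_0,\qquad u_2,$$
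$$\lambda\alpha B^\top v_0-\alpha G_1^\top v_1,\qquad v_1,\qquad v_2-\alpha G_2v_0 .$$
Since $\|\alpha G_i\|\le1$, the sum of their squared norms is at least $(E_0+E_1+E_2)/3$, where
$$E_0=\lambda^2\alpha^2\|Bu_0-\beta e\|^2,$$
$$E_1=\|u_1-\alpha G_1u_0\|^2+\alpha^2\|G_1^\top v_1\|^2,$$
$$E_2=\|v_2-\alpha G_2v_0\|^2+\alpha^2\|G_2^\top u_2\|^2 .$$

Put $s^2=2\sigma^2/d$, so that the noise in $2\hat g_t$ has variance $2s^2$ per coordinate. Each of the six scaled matrix-vector products above appears in exactly one component, and no component contains more than two. The feedback can therefore be simulated by observing each product with independent $N(0,s^2I)$ noise and adding further noise where needed.

For each of the three matrices, put all other matrices and all unrelated noise into the seed. The learner then becomes a probing procedure for that matrix:

| Matrix | $q_t$ | $p_t$ | $o_t$ |
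|---|---|---|---|
| $B$ | $\lambda\alpha u_0/s$ | $\lambda\alpha v_0/s$ | none |
| $G_1$ | $\alpha u_0/s$ | $\alpha v_1/s$ | $u_1/s$ |
| $G_2$ | $\alpha v_0/s$ | $\alpha u_2/s$ | $v_2/s$ |

Let $H,H'$ be the matrices of the procedure for $B$ after $T$ rounds. Then $\sum_tq_tq_t^\top$ equals $H/\lambda^2$ for $G_1$ and $H'/\lambda^2$ for $G_2$.

**Step 3: two cases.** Suppose first that $\operatorname{er}(H)+\operatorname{er}(H')>c_0n$ with probability at least $1/4$. Then one of the two effective ranks exceeds $c_0n/2$ with probability at least $1/8$. Assume it is that of $H$; the other case uses $G_2$ in the same way.

Concavity and monotonicity of the logarithm give
$$\log\det(I+H/\lambda^2)\ge\operatorname{er}(H)\log(1+\lambda^{-2}).$$
Lemma 4.3 applied to $G_1$ yields
$$\sum_{t\le T}\mathbf E[E_{1,t}]\gtrsim s^2n^2\log(1+\lambda^{-2}).$$

Suppose instead that this probability is below $1/4$. For each $t\le T$, apply Lemma 4.2 with output $\hat q=u_{0,t}/\beta$. Conditioning $B$ on $\mathcal E$ increases probabilities by a factor of at most $1/0.99$. Thus $\|B\hat q-e\|>c_0/\sqrt n$ with probability at least $3/4-0.25/0.99>0.49$. Therefore
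$$\sum_{t\le T}\mathbf E[E_{0,t}]\gtrsim\frac{T\lambda^2\alpha^2\beta^2}{n}\asymp\frac{T\lambda^2}{Kn^2}.$$

Every block satisfies one of these two bounds. Sum over the $K\asymp d/n$ blocks, and use (10), $Ks^2n^2\asymp\sigma^2n$ and $T=\sigma^2\tau_T$. $\square$

## D. Deferred Proofs for the Upper Bounds

### D.1. Proof of Theorem 6.1

**Step 1: a reference sequence.** Let $\mathcal J(p)$ be the unique solution of the VI on $\mathcal X$ with the strongly monotone operator $x\mapsto\eta V(x)+x-p$. Adding the defining inequalities for two inputs shows that $\mathcal J$ is nonexpansive. Set
$$\tilde y_1=0,\qquad\tilde y_{k+1}=\mathcal J(\theta_k\tilde y_k),\qquad r_k=\theta_k\tilde y_k-\tilde y_{k+1}.$$
The increments $\delta_k=\|\tilde y_{k+1}-\tilde y_k\|$ satisfy $\delta_1\le1$ and
$$\delta_k\le\theta_k\delta_{k-1}+\frac2{(k+1)(k+2)}.$$
Induction gives $\delta_k\le2/(k+1)$, and hence $\|r_k\|\le4/(k+1)$.

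**Step 2: a one-step inequality.** For $x^+=\Pi_{\mathcal X}(p-g)$ and $u\in\mathcal X$, we have
$$2\langle g,x^+-u\rangle\le\|p-u\|^2-\|x^+-u\|^2-\|x^+-p\|^2 .$$
Put $p=\theta_ky_k$ and $u=\tilde y_{k+1}$. Apply this inequality to $y_{k+1}$ with comparator $u$, and to $w_k$ with comparator $y_{k+1}$. Adding the results and using Young's inequality gives
$$\|y_{k+1}-u\|^2+\tfrac12\|w_k-y_{k+1}\|^2+\|w_k-p\|^2\le\|p-u\|^2-2\eta\langle\bar g_k,w_k-u\rangle+2\eta^2\|\bar g_k-\bar g_{k-1}\|^2.\tag{11}$$

The error $\xi_k=\bar g_k-V(w_k)$ has conditional mean zero, and $\mathbf E\|\xi_k\|^2\le(k+1)^{-2}$. Monotonicity and the definition of $\mathcal J$ give
$$\eta\langle V(w_k),w_k-u\rangle\ge\langle r_k,w_k-u\rangle .$$
Furthermore,
$$\begin{aligned}\|p-u\|^2-2\langle r_k,w_k-u\rangle&=\theta_k^2\|y_k-\tilde y_k\|^2-\|r_k\|^2+2\langle r_k,p-w_k\rangle\\&\le\theta_k^2\|y_k-\tilde y_k\|^2+\|r_k\|^2+\tfrac12\|w_k-p\|^2 .\end{aligned}$$

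Define
$$A_k=\mathbf E\|y_k-\tilde y_k\|^2,\qquad b_k=\mathbf E\|w_{k-1}-y_k\|^2,\qquad c_k=\mathbf E\|w_k-\theta_ky_k\|^2 .$$
The triangle inequality gives
$$\|w_k-w_{k-1}\|\le\|w_k-\theta_ky_k\|+\|w_{k-1}-y_k\|+\tfrac2{k+2}.\tag{12}$$
Hence $\mathbf E\|\bar g_k-\bar g_{k-1}\|^2\le3c_k+3b_k+O(k^{-2})$. Taking expectations in (11), with $\eta=1/6$, yields
$$A_{k+1}+\tfrac12b_{k+1}+\tfrac13c_k\le\theta_k^2A_k+\tfrac16b_k+O(k^{-2}).$$

**Step 3: summation.** Multiply by $(k+2)^2$. The right side is then at most $(k+1)^2(A_k+\frac38b_k)+O(1)$. Since $A_1=b_1=0$, summing gives
$$\sum_{k=1}^J(k+2)^2(b_{k+1}+c_k)\lesssim J .$$
The optimality condition for the projection defining $w_k$ gives
$$\mathrm{Gap}(w_k)\le\|w_k-\theta_ky_k\|/\eta+\|V(w_k)-\bar g_{k-1}\| .$$
By (12), $\mathbf E[\mathrm{Gap}(w_k)^2]\lesssim c_k+b_k+k^{-2}$ for $k\ge1$. With $\mathrm{Gap}(w_0)\le1$, this proves (4).

Applying (4) on dyadic ranges also gives $\sum_{k\ge0}\mathbf E[\mathrm{Gap}(w_k)^2]\lesssim1$. Batch $k$ has at most $1+\sigma^2(k+1)^2$ rounds, so the first $J$ batches contribute $O(1+\sigma^2J)$ to the cumulative squared gap.

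If $\tau_T\ge1$, take $J=\lceil(3\tau_T)^{1/3}\rceil$, which covers $T$ rounds. If $\tau_T<1$, use $S_T\le T\le\sigma^2\tau_T^{1/3}$. $\square$

### D.2. Proof of Theorem 6.2

By Appendix D.1, the initial $J=\lceil1/\sigma\rceil$ batches contribute $O(1+\sigma^2)$. Convexity of $\mathrm{Gap}^2$ and (4) give
$$\mathbf E[\mathrm{Gap}(z)^2]\lesssim J^{-2}\le\sigma^2.\tag{13}$$

Because $V$ is affine, $Y_i=\Theta\psi_i+\zeta_i$, where $\zeta_i$ has conditional mean zero and conditional second moment at most $2\sigma^2$. Put
$$\Delta_i=\Theta_i-\Theta,\qquad e_i=\Delta_i\psi_i,\qquad\ell_i=\psi_i^\top\Lambda_i^{-1}\psi_i .$$
The choice of $a_i$ gives $\ell_i\le1/2$, with equality whenever $a_i<1$. Since $\ell_i=1-\det\Lambda_{i-1}/\det\Lambda_i$ and $\|\psi_i\|^2\le2$, we always have
$$\sum_{i\le T}\ell_i\le\log\frac{\det\Lambda_T}{\det\Lambda_0}\le(d+1)\log(1+2\tau_T).\tag{14}$$

The projection does not increase the $\|\cdot\|_{\Lambda_i}$-distance to $\Theta$. Expanding the square therefore gives
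$$\|\Delta_{i+1}\|_{\Lambda_i}^2\le\|\Delta_i\|_{\Lambda_{i-1}}^2+\|e_i\|^2+2\langle e_i,\zeta_i-e_i\rangle+\ell_i\|\zeta_i-e_i\|^2 .$$
The last three terms have conditional expectation at most $-\frac12\|e_i\|^2+2\sigma^2\ell_i$. Also $\|\Delta_1\|_{\Lambda_0}^2\le\sigma^2(d+1)$. Summing and using (14), we obtain
$$\sum_{i\le T}\mathbf E\|e_i\|^2\lesssim\sigma^2d\log(2+\tau_T).\tag{15}$$

Since $\hat x_i$ solves the VI for $\Theta_i$, we have $\mathrm{Gap}(\hat x_i)\le\|\Delta_i\phi(\hat x_i)\|$. By convexity,
$$\mathrm{Gap}\big((1-a_i)z+a_i\hat x_i\big)\le(1-a_i)\mathrm{Gap}(z)+\|e_i\| .$$
The squared gaps of the one or two rounds of step $i$ thus sum to at most
$$2\|e_i\|^2+3\,\mathrm{Gap}(z)^2\,\mathbf 1\{a_i<1\}\le2\|e_i\|^2+6\ell_i\,\mathrm{Gap}(z)^2 .$$
The initial batches and the first $T$ steps cover the first $T$ rounds. Combining (13), (14) and (15) gives $S_T\lesssim1+\sigma^2d\log(2+\tau_T)$. $\square$
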